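# Counting Byzantine Pairs: A Short Proof of the ByzShield Distortion Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training can be protected from adversarial (*Byzantine*) workers by replicating each gradient task and voting on the results. The *ByzShield* scheme of Konstantinidis and Ramamoorthy places the replicas using *mutually orthogonal Latin squares* (MOLS) or *Ramanujan* bigraphs. Its main theoretical result bounds the fraction of votes that an omniscient adversary can corrupt. The original proof combines a vertex expansion inequality with the spectra of the constructions. We replace it with a count of pairs of Byzantine workers. For the ByzShield constructions, the proof takes a few lines and uses neither expansion nor eigenvalues. The version of the bound for arbitrary biregular graphs follows from the same count and one Rayleigh quotient estimate. All statements hold for any number of Byzantine workers. For the constructions, the count gives a strictly smaller bound whenever these workers form a nonempty minority.

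## 1 Introduction

In a common architecture for large-scale learning, a *parameter server* (PS) divides each batch among workers and combines the gradients they return. A few dishonest workers can derail this process. One remedy is *redundancy*: each part of the batch, called a *file*, goes to $r$ workers, and the PS keeps the answer of the majority. Against an adversary who knows the assignment, the value of this defense depends on how the replicas are placed.

Konstantinidis and Ramamoorthy [1] proposed placements for which a Byzantine fraction $\epsilon$ of the workers can corrupt at most a fraction

$$\frac{2r\epsilon^2}{1+(r-1)\epsilon}$$

of the files. This is an instance of their eigenvalue bound for general assignment graphs.

Their proof has three stages. An imported inequality of Tanner type [2] shows that the Byzantine workers touch many files. An edge count converts this into an upper bound on the number of files they control. Finally, the spectrum of each construction is determined, by a Kronecker product calculation for the MOLS and by an imported singular value theorem for the Ramanujan bigraphs.

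### 1.1 Contributions

We prove the same result directly. A corrupted file is shared by many pairs of Byzantine workers. In the ByzShield placements the workers fall into $r$ classes, and a pair shares a fixed number of files if its members are in different classes and none otherwise. Comparing the two counts gives the bound (Section 5.1). For a general graph, the second eigenvalue bounds the same pair count (Section 3).

No result of [1] is assumed. The only outside fact we use is the spectral theorem for real symmetric matrices, and only for the general statement, which itself involves an eigenvalue. We also give short proofs of the two supplementary results of [1], namely the spectra and the exact distortion under few adversaries. The main proof uses neither.

### 1.2 Related Work

*DRACO* [3] and *DETOX* [4] use replication and majority votes within groups of workers. *ByzShield* [1] uses overlapping groups to resist a worst-case choice of adversaries. Its authors' later work on *Aspis* [5] evaluates the distortion of ByzShield by exhaustive search. We know of no proof of the ByzShield bound other than the original one.

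Our counting tools are classical. Inequalities (1) and (2) below are the first two binomial moment bounds. Schmidt, Siegel and Srinivasan [6] used such bounds for sums with limited independence; see [7, Eq. (1.4)] for the pairwise independent case. In that language, we observe that the replicas of a random ByzShield file are pairwise independent, and that these two elementary bounds together already dominate the expansion bound. The estimate in (3) is the usual bound on the edges of an $r$-partite graph. The Rayleigh quotient step is the first half of Tanner's argument [2].

Designs have also been used against other worst-case failures. Li, Gao and Reiter [8] study the same threshold problem for replicated storage by means of packings. The packing property alone, that two workers share at most one file, gives a pair count too weak to imply the ByzShield bound (Section 5.3). Kadhe, Koyluoglu and Ramchandran [9] analyze adversarial stragglers in resolvable designs through the number of stragglers in each class. We use the same bookkeeping for Byzantine workers.

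## 2 Problem Formulation

**Worker Assignment**: There are $K$ workers and $f$ files. Each worker holds $l$ files and each file has $r$ holders, so $Kl=fr$. As in [1], $r\ge3$ is odd and $r'=(r+1)/2$. Let $H$ be the $K\times f$ zero-one incidence matrix of the assignment. Let $\mu_1$ be the second largest eigenvalue of $HH^T/(lr)$, counted with multiplicity.

**Byzantine Attack Model**: The adversary selects any set $S$ of $q$ workers, where $1\le q\le K$, and we put $\epsilon=q/K$. A file can be *distorted* exactly when at least $r'$ of its holders lie in $S$. The model of [1] assumes $\epsilon<1/2$, but we will not need this restriction.

**Figures of Merit**: Let $c^{(q)}_{\max}$ be the largest number of distorted files over all choices of $S$, and let $\hat\epsilon=c^{(q)}_{\max}/f$.

The main result of [1] consists of its Claim 1 and the closed forms in its Section 5.1. We state them together. The constructions are recalled in Section 4.

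**Theorem 1** (Konstantinidis and Ramamoorthy).

**(a)** For every assignment as above,

$$c^{(q)}_{\max}\le\gamma:=\frac{ql-\beta}{r'-1},\qquad\text{where}\quad\beta:=\frac{ql/r}{\mu_1+(1-\mu_1)\epsilon}.$$

**(b)** For the MOLS assignment and both Ramanujan assignments,

$$\hat\epsilon\le\frac{2r\epsilon^2}{1+(r-1)\epsilon}.$$

The two formulas printed in [1] are (b) with $K=rl$ (MOLS and Ramanujan Case 1) and with $K=r^2$ (Ramanujan Case 2):

$$\frac{2q^2/(rl^2)}{1+(r-1)q/(rl)}\qquad\text{and}\qquad\frac{2q^2/r^2}{r+(r-1)q/r}.$$

## 3 Byzantine Pairs and Resilience

Fix a set $S$ that distorts $c=c^{(q)}_{\max}$ files, and let $d(v)$ be the number of Byzantine holders of file $v$. Each distorted file has $d(v)\ge r'$. Counting Byzantine holders gives

$$c\,r'\le\sum_v d(v)=ql,\tag{1}$$

and counting ordered pairs of them gives

$$c\,r'(r'-1)\le\sum_v d(v)\bigl(d(v)-1\bigr)=:T.\tag{2}$$

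Equivalently, $T$ is the sum, over ordered pairs of distinct Byzantine workers, of the number of files that the pair shares.

Both parts of Theorem 1 follow by bounding $T$. The next claim, proved in Appendix A.1, contains part (a).

**Claim 1.** Let $D=r\bigl(\mu_1+(1-\mu_1)\epsilon\bigr)$. Then $T\le ql(D-1)$, and

$$c^{(q)}_{\max}\le\frac{ql}{r'}\min\left\{1,\frac{D-1}{r'-1}\right\}\le\gamma.$$

Part (b) will not use this claim, because for the constructions $T$ can be written down exactly.

## 4 Task Assignment

We need only one property of the constructions, the one that defines a transversal design.

**Definition 1.** An assignment is *transversal with index* $\lambda\ge1$ if the workers form $r$ classes of $s\ge2$ workers each, such that

- every file has exactly one holder in each class, and
- any two workers from different classes share exactly $\lambda$ files.

Sorting the files by their holders in two fixed classes gives $f=\lambda s^2$. We also have $K=rs$ and $l=\lambda s$.

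### 4.1 Assignment Based on Latin Squares

The files are the cells of an $s\times s$ grid. Given MOLS $L_1,\dots,L_r$ on this grid, worker $(k,z)$ holds the cells in which $L_k$ has symbol $z$. Let $k$ be the class of this worker. Every cell carries one symbol in each square. Orthogonality says precisely that two workers from different classes share one cell. The assignment is therefore transversal with $\lambda=1$.

### 4.2 Assignment Based on Ramanujan Bigraphs

For a prime $s$, the construction used in [1] is the block matrix $B=(P^{ab})$, with $0\le a<s$ and $0\le b<m$, where $P$ is the $s\times s$ cyclic shift. For $i,j\in\mathbb Z_s$, the entry in row $(a,i)$ and column $(b,j)$ equals one exactly when

$$i-j\equiv ab\pmod s.$$

- **Case 1** ($m<s$, $r=m$). The workers are the columns, classed by $b$, and the files are the rows. A file and a class $b$ determine $j$. For workers $(b,j)$ and $(b',j')$ with $b\ne b'$, the congruence $a(b-b')\equiv j'-j$ has one solution $a$, which then determines $i$. Thus the assignment is transversal with $\lambda=1$.

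- **Case 2** ($s\mid m$, as required in [1, Lemma 2], and $r=s$). The workers are the rows, classed by $a$, and the files are the columns. A file and a class $a$ determine $i$. For workers $(a,i)$ and $(a',i')$ with $a\ne a'$, the congruence $b(a-a')\equiv i-i'$ has $m/s$ solutions $b$, each of which determines $j$. Thus the assignment is transversal with $\lambda=m/s$.

## 5 Distortion Fraction Analysis

### 5.1 Upper Bound on $\hat\epsilon$ Based on Pair Counting

We now prove Theorem 1(b) for every transversal assignment. Let $q_k$ be the number of Byzantine workers in class $k$. Since $\sum_k q_k^2\ge q^2/r$ and $q=\epsilon rs$,

$$T=\lambda\sum_{k\ne k'}q_kq_{k'}=\lambda\Bigl(q^2-\sum_kq_k^2\Bigr)\le\lambda q^2\,\frac{r-1}{r}=f\,r(r-1)\epsilon^2.\tag{3}$$

As $r-1=2(r'-1)$, inequality (2) becomes

$$\hat\epsilon\le\frac{2r\epsilon^2}{r'}.\tag{4}$$

If $\epsilon\le1/2$, then $1+(r-1)\epsilon\le r'$, so (4) implies (b). This covers the entire attack model of [1].

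If $\epsilon>1/2$, then $1+(r-1)\epsilon\le2r'\epsilon$, and (1) gives

$$\hat\epsilon\le\frac{r\epsilon}{r'}=\frac{2r\epsilon^2}{2r'\epsilon}\le\frac{2r\epsilon^2}{1+(r-1)\epsilon}.\qquad\square$$

### 5.2 Exact Values in the Regime $q\le r$

Definition 1 also yields the exact values of [1, Claim 2], without a separate argument for each construction. The proof is in Appendix A.2.

**Claim 2.** For a transversal assignment with $\lambda=1$,

$$c^{(q)}_{\max}=\begin{cases}0&\text{if }q<r',\\1&\text{if }r'\le q<r,\\2&\text{if }q=r>3,\\3&\text{if }q=r=3.\end{cases}$$

In Ramanujan Case 2, the matrix $B$ consists of $m/s$ copies of the matrix for $m=s$, so these values are multiplied by $m/s$. For that construction, the values printed in [1] should be read with $m=s$, which is the setting of its experiments.

### 5.3 Comparisons With Prior Work

For part (b), the calculation (3) replaces the expansion inequality, the Kronecker product analysis and the singular value theorem. For part (a), we keep the Rayleigh quotient step from the proof of Tanner's inequality. We drop its Cauchy–Schwarz step, which bounds the size of the neighborhood of $S$, and the conversion from that neighborhood back to distorted files. Appendix A.3 confirms that $\mu_1=1/r$ for the constructions, so the right side of (b) is exactly $\gamma/f$.

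The shorter argument also loses less. For $0<\epsilon<1/2$, the bound (4) is strictly smaller than (b). For $r=3$ and $\lambda=1$ it reads $c^{(q)}_{\max}\le q^2/3$, and Table 1 compares this with the exhaustive search reported in [1]. The last row is the bound $\binom q2/\binom{r'}2$ obtained from the packing property alone. It exceeds $\gamma$ for $q\ge7$, which shows why the classes must be taken into account.

**Table 1.** Distorted files for the MOLS assignment with $(K,f,l,r)=(21,49,7,3)$.

| $q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $c^{(q)}_{\max}$, as reported in [1] | 1 | 3 | 5 | 8 | 12 | 16 | 21 | 25 | 29 |
| $\lfloor q^2/3\rfloor$, from (4) | 1 | 3 | 5 | 8 | 12 | 16 | 21 | 27 | 33 |
| $\lfloor\gamma\rfloor$ | 2 | 4 | 7 | 11 | 15 | 19 | 24 | 29 | 34 |
| Packing property alone | 1 | 3 | 6 | 10 | 15 | 21 | 28 | 36 | 45 |

## 6 Conclusions and Future Work

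The ByzShield guarantee follows from counting the Byzantine holders of each file and the pairs of such holders. For the constructions, the only input is the number of files that two workers share. Table 1 shows that the resulting bound is often exact, though not always. It would be interesting to determine $c^{(q)}_{\max}$ in the remaining cases.

## A Appendix

### A.1 Proof of Claim 1

The matrix $HH^T/(lr)$ is symmetric, has nonnegative entries and has row sums one. Hence its largest eigenvalue is $1$, with eigenvector $\mathbf 1$, and its eigenvalues on $\mathbf 1^\perp$ are at most $\mu_1$. Write the indicator vector of $S$ as $\mathbf 1_S=\epsilon\mathbf 1+z$. Then $z\perp\mathbf 1$, $\|\epsilon\mathbf 1\|^2=q\epsilon$ and $\|z\|^2=q(1-\epsilon)$. Therefore

$$T+ql=\sum_vd(v)^2=\|H^T\mathbf 1_S\|^2\le lr\bigl(q\epsilon+\mu_1q(1-\epsilon)\bigr)=qlD.$$

This bounds $T$ and shows that $D\ge1$. Inequalities (1) and (2) now give the two terms of the minimum.

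Since $\beta=ql/D$, we have

$$\gamma=\frac{ql}{D}\cdot\frac{D-1}{r'-1}.$$

If $D\le r'$, this is at least $\frac{ql}{r'}\cdot\frac{D-1}{r'-1}$. If $D\ge r'$, it is at least $\frac{ql}{r'}$, because $\frac{D-1}{D}\ge\frac{r'-1}{r'}$. $\square$

### A.2 Proof of Claim 2

Since $\lambda=1$, two files have at most one common holder. Distorting one, two or three files therefore takes at least $r'$, $2r'-1=r$ or $3r'-3$ workers, respectively. The last number exceeds $r$ when $r>3$. For $q=r=3$, inequality (4) gives $c^{(3)}_{\max}\le3$. This proves all the upper bounds.

To distort one file, take $r'$ of its holders. To distort two files with $r$ workers, take one worker, choose two of its files, and add $r'-1$ further holders of each.

For $q=r=3$, take two holders of a file $v$ and a worker from the remaining class that does not hold $v$. Each of the three pairs shares a file. These files are distinct, since otherwise some file would be held by all three workers, and that file could only be $v$. $\square$

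### A.3 The Spectrum of a Transversal Assignment

This subsection recovers [1, Lemma 2] and is not used in the proofs above. By Definition 1, for $x\in\mathbb R^K$ and a worker $u$,

$$(HH^Tx)_u=l\,x_u+\lambda\sum_{w\text{ outside the class of }u}x_w,\qquad l=\lambda s.$$

Thus $HH^T$ multiplies constant vectors by $lr$, and it multiplies vectors that sum to zero on every class by $l$. It annihilates vectors that are constant on each class and have total sum zero. These three spaces have dimensions $1$, $r(s-1)$ and $r-1$, which add up to $K$. The eigenvalues of $HH^T/(lr)$ are therefore $1$, $1/r$ and $0$, with those multiplicities. Here $s=l$ for the MOLS and Case 1, and $s=r$ for Case 2. $\square$
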